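# Fast Resilient Control of Linear Systems Can Require Exponential Actuator Travel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative resilience measures the delay caused by a loss of control authority over actuators, for a controller that knows the undesirable input in advance. With $n$ states and real eigenvalues, such a controller needs at most $n$ switches per actuator to reach the origin. We show that this simplicity does not extend to causal controllers that must reach the origin exactly. We construct a stable diagonal system with one lost actuator in which every time-optimal causal controller gives some actuator a command of total variation at least $2^{n-3}$, even when the lost actuator never moves. Allowing $K$ times the optimal time does not remove the obstruction. For real negative eigenvalues and a fixed actuation margin, the worst-case variation is $\exp(\Theta(n/\sqrt K))$, from $K=2$ up to $K$ of order $n^2/\ln^2 n$. The lower bound holds at initial states from which an unrestricted causal controller is almost as fast as the undamaged system. We illustrate the construction on a system with four states.

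## I. INTRODUCTION

When an actuator escapes the controller's authority, the remaining ones must both counteract it and steer the system. This raises two questions. How much must they move to reach the target in minimal time? How much of this motion can be saved by arriving later? We measure the motion of an actuator by the total variation of its command, which we call its *travel*.

Bouvier and Ornik [1], [2] derived resilience conditions for linear systems from Hájek's duality theorem [3], and bounded the ratio of the nominal and malfunctioning reach times. Their malfunctioning reach time follows Sakawa [4]: the control is chosen as if the undesirable input were known, and the optimal signals are bang-bang. They adopt this setting because Isaacs' equation for the causal problem is intractable. When the eigenvalues are real, Feldbaum's theorem and its moment-problem form [5], [6] then give at most $n$ switches per actuator.

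One would like to improve this theory by approaching its reach times with causal controllers of comparable simplicity. We determine how far such an improvement can go.

The closest work on control effort after a loss of authority concerns energy [7], which does not detect oscillations. Infinite switching is familiar from Fuller's problem [8]. For a fixed problem of that kind, controls of bounded variation approach the optimal cost [9]. We know of no earlier lower bound on the travel forced by a lost actuator.

We make two contributions. First, we show that one lost actuator can force exponential travel on every causal controller that is within a constant factor of time-optimal. Second, for real negative eigenvalues and a fixed actuation margin, we prove an upper bound whose exponent has the same order in both the dimension and the allowed delay.

Several ingredients come from elsewhere. Our actuators encode repeated folding, an idea behind the Klee–Minty cube [10], the polyhedral approximation of the disc in [11], and the zonotopes with large planar sections of [12]. Our use of one multiplier per fault scenario is in the spirit of duality for nonanticipativity constraints [13]. The upper bound runs a virtual copy of the system, as in control with a guide [14], and uses a comparison theorem for exponential sums [15].

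Section II formulates the two problems and Section III recalls facts on exponential sums. Section IV proves the bounds, and Section V works out an example.

*Notation:* The spectrum of $A$ is $\lambda(A)$, and $\mathbf 1$ is the vector of ones. Signals are measurable. For a scalar signal $g$, $\operatorname{Var}(g)$ is the least total variation of a function equal to $g$ almost everywhere. The Chebyshev polynomial of degree $d$ is $\mathcal T_d$.

## II. PROBLEM STATEMENT

After losing authority over $p$ of its $m+p$ actuators, the system follows

$$\dot x=Ax+Bu+Cw,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

with control $u(t)\in\mathcal U=[-1,1]^m$ and undesirable input $w(t)\in\mathcal W=[-1,1]^p$. We assume that

$$\lambda(A)\subset(-\infty,0),\qquad \operatorname{rank}B=n,\qquad C\mathcal W\subseteq\kappa B\mathcal U\ \text{ for some }\kappa\in[0,1). \tag{2}$$

Thus $A$ is Hurwitz, and the set $\mathcal Z=\{z: z-C\mathcal W\subseteq B\mathcal U\}$ contains the neighborhood $(1-\kappa)B\mathcal U$ of the origin. These are the hypotheses under which [1] bounds quantitative resilience from below.

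There is a continuous map $\mu:\mathcal W\to\kappa\mathcal U$ with $B\mu(w)=-Cw$: choose its values at the vertices of $\mathcal W$ and interpolate multilinearly. The control $u=\mu(w)$ holds the state at the origin.

As in [1], the nominal and malfunctioning reach times are

$$T_N^*(x_0)=\inf_{u,w}\{T:x(T)=0\},\qquad T_M^*(x_0)=\sup_w\inf_u\{T:x(T)=0\}.$$

In $T_M^*$, the control may depend on future values of $w$. We now remove this possibility.

**Definition 1.** A *causal controller* is a map $w(\cdot)\mapsto u(\cdot)$ such that inputs that agree on $[0,\tau]$ produce controls that agree almost everywhere on $[0,\tau]$. It *meets the deadline* $T$ from $x_0$ if $x(t)=0$ for all $t\ge T$ and all $w$. The infimum of the deadlines that can be met is $T_C^*(x_0)$.

Such a controller may use the present value of $w$ and its whole past. Requiring the state to stay at the origin costs no time, since $\mu$ can be applied upon arrival. Clearly $T_N^*\le T_M^*\le T_C^*$.

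**Definition 2.** The *travel* of a causal controller is the supremum of $\operatorname{Var}(u_i)$ over all actuators $i$ and all *constant* undesirable inputs $w$.

We use constant inputs so that the travel cannot be attributed to oscillations of the lost actuator.

**Problem 1.** Determine whether time-optimal causal controllers can always have travel polynomial in $n$ and $m$.

**Problem 2.** Given $K\ge 2$, determine the worst-case travel needed to meet the deadline $KT_C^*(x_0)$.

## III. PRELIMINARIES

Let $\chi$ be the minimal polynomial of $A$, of degree $n_A\le n$. Let $\mathcal E$ be the space of real solutions of $\chi(-d/dt)\phi=0$. It contains the entries of $e^{-At}$ and is closed under differentiation. Its exponents are real and positive. By Rolle's theorem, its nonzero elements have fewer than $n_A$ real zeros.

The first result is classical [5], [6].

**Proposition 1.** For every $\omega:[t_1,t_2]\to[-1,1]$ there is $\tilde\omega:[t_1,t_2]\to\{-1,1\}$ with at most $n_A$ switches such that $\int\phi\,\omega=\int\phi\,\tilde\omega$ for all $\phi\in\mathcal E$.

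*Proof.* Take a real exponential $\phi_0\notin\mathcal E$. Among the $[-1,1]$-valued signals with the same moments as $\omega$ on $\mathcal E$, weak* compactness provides a signal $\tilde\omega$ maximizing $\int\phi_0\tilde\omega$. Its moments on $\mathcal E+\mathbb R\phi_0$ form a boundary point of the convex set of attainable moments. A supporting hyperplane gives $\tilde\omega=\operatorname{sign}\phi$ almost everywhere for some nonzero $\phi\in\mathcal E+\mathbb R\phi_0$. This function has at most $n_A$ zeros. ∎

Hence, if $w$ is known in advance, any transfer to the origin can be made in the same time with at most $n_A$ switches per actuator. The same holds for the nominal system.

**Proposition 2.** For $T>0$, $K>1$ and $\phi\in\mathcal E$,

$$\max_{[0,T]}|\phi|\le\frac{n^2e^{2n/\sqrt{K-1}}}{(K-1)T}\int_T^{KT}|\phi|. \tag{3}$$

*Proof.* We use the following comparison theorem [15, Lemma 12.9 of the arXiv version]. Fix $t\le a<b$. The supremum of $|\phi(t)|/\|\phi\|_{L^1[a,b]}$ over the span of $e^{\gamma_1t},\dots,e^{\gamma_kt}$, with real $\gamma_1<\dots<\gamma_k$, does not decrease when the exponents are decreased.

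Scale the exponents to zero, and treat repeated exponents by continuity. It then suffices to prove (3) for a polynomial $\phi$ of degree less than $n$.

Such a polynomial has a primitive bounded by $\frac12\int_T^{KT}|\phi|$ on $[T,KT]$. Markov's inequality gives

$$\max_{[T,KT]}|\phi|\le \frac{n^2}{(K-1)T}\int_T^{KT}|\phi|.$$

By Chebyshev's inequality, extrapolating to $[0,T]$ multiplies this bound by at most $\mathcal T_{n-1}\big(1+\frac2{K-1}\big)\le e^{2n/\sqrt{K-1}}$. ∎

## IV. ACTUATOR TRAVEL

Both lower bounds use the same mechanism. The lost actuator stays at $w=1$, but it could jump to $w=-1$ at any moment. Remaining ready for this jump constrains the state. We choose the actuators so that respecting this constraint while meeting the deadline requires many oscillations.

### A. A folding set of actuators

Fix $r\ge2$ and $\Gamma\ge0$. Denote the standard basis of $\mathbb R^{r+2}$ by $e_*,e_0,\dots,e_r$. Let $B_0$ have the columns

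$$b_*=\Gamma e_*,\qquad b_0^\pm=e_*\pm e_0,\qquad b_j^\pm=4^{-j}(e_*\pm2e_{j-1}-e_j)\quad(1\le j\le r),$$

with commands $u_*$ and $u_j^\pm$. We omit $b_*$ when $\Gamma=0$. The lost actuator is

$$c_0=-\frac12\Big(e_*+\sum_{j=1}^r4^{-j}e_j\Big).$$

For $s\in[-1,1]$, define the iterates of the tent map by $y_0(s)=s$ and $y_j=1-2|y_{j-1}|$. Set

$$y=y_{r-1},\qquad \bar q=e_*+\sum_{j=0}^ry_je_j,\qquad q=e_*+\sum_{j=0}^{r-1}y_je_j+e_r.$$

The coordinates of $q$ and $\bar q$ are bounded by $1$ and are $2^r$-Lipschitz.

The function $y$ runs affinely between $-1$ and $1$ on each of $2^{r-1}$ consecutive intervals of length $2^{2-r}$, which we call *laps*. The mean of $|y|$ on a lap is $1/2$. The primitive of $y$ that vanishes at $-1$ also vanishes at $1$, and is bounded by $2^{-r}$. Integration by parts gives, for every bounded $g$,

$$\int_{-1}^1yg\le2^{-r}\operatorname{Var}(g). \tag{4}$$

Finally, let $v=-\sum_{j=1}^r3^je_j$ and

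$$\mathcal N=\{\rho v+e:\ \rho\ge0,\ e\in\operatorname{span}(e_1,\dots,e_r),\ \|e\|_\infty\le\rho\}.$$

**Proposition 3.** We have $c_0=B_0k$ for some $k$ with $\|k\|_\infty\le1/3$. Moreover, there are piecewise constant admissible commands $\hat u(s)$ and $\check u(s)$ with

$$z(s):=B_0\hat u(s)+c_0=B_0\check u(s)-c_0$$

such that every admissible $u$ satisfies, for all $s\in[-1,1]$,

$$\eta^\top(B_0u-c_0-z)\le0\qquad\text{for all }\eta\in\mathcal N, \tag{5}$$

$$\bar q^\top(B_0u+c_0-z)\le-(1+s)(1-u_0^+), \tag{6}$$

$$q^\top(B_0u+c_0-z)\le2\cdot4^{-r}\,(y\Delta-|y|),\qquad \Delta:=u_r^+-u_r^-. \tag{7}$$

*Proof.* The first claim follows from

$$c_0=\frac14\sum_{j=1}^r(b_j^++b_j^-)-\frac14\Big(\sum_{j=0}^r4^{-j}\Big)(b_0^++b_0^-).$$

For $1\le j\le r$, let $\sigma_j=-1$ if $y_{j-1}(s)\ge0$, and $\sigma_j=1$ otherwise. Define $a_r=1$ and $a_j=1+\sigma_{j+1}a_{j+1}/2$ for $1\le j<r$. By induction, $a_j\in(0,2)$, so $S:=\sum_j4^{-j}a_j$ lies in $(0,2/3)$.

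For $1\le j\le r$, the coefficient of $e_j$ in $\sum_ia_ib_i^{\sigma_i}$ is $-4^{-j}$. Hence

$$\sum_{j=1}^ra_jb_j^{\sigma_j}-2c_0=(1+S)e_*+\frac{\sigma_1a_1}2e_0=a^+b_0^++a^-b_0^-,$$

where $a^\pm=\frac12(1+S\pm\sigma_1a_1/2)\in(0,2)$. We may therefore define

$$z=B_0\mathbf 1-\sum_{j=1}^ra_jb_j^{\sigma_j}+c_0=B_0\mathbf 1-a^+b_0^+-a^-b_0^--c_0, \tag{8}$$

and read $\hat u$ and $\check u$ from these two expressions.

Let $\eta=\rho v+e\in\mathcal N$. It is orthogonal to $b_*$ and $b_0^\pm$. Also $4\eta^\top b_1^\pm\ge2\rho$, and for $j\ge2$,

$$4^j\eta^\top b_j^\pm\ge\rho\big(3^j-1-2(3^{j-1}+1)\big)\ge0.$$

By the second expression in (8), the left side of (5) equals $\eta^\top B_0(u-\mathbf 1)$, which is nonpositive.

The first expression in (8) gives

$$B_0u+c_0-z=B_0(u-\mathbf 1)+\sum_ja_jb_j^{\sigma_j}.$$

We have $\bar q^\top b_*=\Gamma$, $\bar q^\top b_0^\pm=1\pm s$, and $\bar q^\top b_j^\pm=2\cdot4^{-j}(|y_{j-1}|\pm y_{j-1})$. All these products are nonnegative, and $\bar q^\top b_j^{\sigma_j}=0$. This proves (6).

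Replacing $\bar q$ by $q$ changes only the last two products, which become $q^\top b_r^\pm=\pm2\cdot4^{-r}y$. Since $a_r=1$, these two columns contribute exactly the right side of (7). The other contributions remain nonpositive. ∎

### B. The constraint imposed by causality

Given $n$ pairs $(j_i,g_i)$, with integers $j_i\ge0$ and vectors $g_i\in\mathbb R^{r+2}$, consider

$$\dot x_i=-(j_i+1)x_i+g_i^\top(B_0u+c_0w)+\varepsilon u_i',\qquad 1\le i\le n. \tag{9}$$

The $u_i'\in[-1,1]$ are auxiliary controlled actuators, omitted when $\varepsilon=0$. By Proposition 3, this system satisfies (2) with $\kappa=1/3$ whenever its control matrix has rank $n$. This is automatic if $\varepsilon>0$.

Fix $\Lambda>0$ and change the time variable from $t$ to $s$ through

$$e^t=\xi(s):=1+\frac{s+1}\Lambda.$$

This change preserves causality and total variation. The variables $X_i=\Lambda\xi^{j_i+1}x_i$ satisfy

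$$\frac{dX_i}{ds}=\xi^{j_i}\big(g_i^\top(B_0u+c_0w)+\varepsilon u_i'\big).$$

We choose $x_0$ so that $X_i(-1)=-\int_{-1}^1\xi^{j_i}g_i^\top z\,ds$.

The control $u=\frac{1+w}2\hat u+\frac{1-w}2\check u$, with $u'=0$, gives $B_0u+c_0w=z$ for every $w$. It is a controller of Hájek's type and reaches the origin at $s=1$. Following it by $\mu$ shows that

$$T_C^*(x_0)\le T_0:=\ln(1+2/\Lambda). \tag{10}$$

To study all other controllers, fix $\bar s\ge1$. For $\beta\in\mathbb R^n$, define the *test function* $\pi[\beta](s)=\sum_i\beta_i\xi(s)^{j_i}g_i$ and its *remainder*

$$R(\beta)=\int_1^{\bar s}\big\|[B_0\ \ c_0]^\top\pi[\beta]\big\|_1\,ds+\varepsilon\sum_i|\beta_i|\int_{-1}^{\bar s}\xi^{j_i}ds.$$

**Proposition 4.** Let $\beta:[-1,1]\to\mathbb R^n$ be Lipschitz. Put $\pi_\tau=\pi[\beta(\tau)]$ and $\eta_\tau=-\partial_\tau\pi_\tau$. Assume that $\eta_\tau(s)\in\mathcal N$ for almost every $\tau$ and all $s\in[\tau,1]$. If a causal controller meets the deadline $\ln\xi(\bar s)$ from $x_0$, then its response $u$ to $w\equiv1$ satisfies

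$$\int_{-1}^1\pi_s(s)^\top(B_0u+c_0-z)\,ds\ge-E,\qquad E:=R(\beta(1))+\int_{-1}^1R(\beta'(\tau))\,d\tau. \tag{11}$$

*Proof.* Take any $w$, its response $u^w$, and any fixed $\beta^0\in\mathbb R^n$. Expanding $\sum_i\beta^0_iX_i(\bar s)=0$ gives

$$\int_{-1}^1\pi[\beta^0]^\top(B_0u^w+c_0w-z)\,ds\ge-R(\beta^0). \tag{12}$$

Write $\delta=B_0u+c_0-z$. For $w\equiv1$ and $\beta^0=\beta(1)$, we obtain $\int_{-1}^1\pi_1^\top\delta\ge-R(\beta(1))$.

Now let $w=1$ up to $s=\tau$ and $w=-1$ afterwards, and take $\beta^0=-\beta'(\tau)$. By causality, $u^w=u$ almost everywhere on $[-1,\tau]$. On $(\tau,1]$, the integrand of (12) is nonpositive by (5). Therefore, for almost every $\tau$,

$$\int_{-1}^\tau\eta_\tau^\top\delta\,ds\ge-R(\beta'(\tau)).$$

This inequality involves only the response to $w\equiv 1$. Integrate it over $\tau$ and add the inequality for $\pi_1$. Since $\pi_s(s)=\pi_1(s)+\int_s^1\eta_\tau(s)\,d\tau$, Fubini's theorem yields (11). ∎

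### C. Time-optimal controllers

We can now answer Problem 1 in the negative.

**Theorem 1.** For every $n\ge4$, there are a system (1) and a state $x_0$ with the following properties. The system satisfies (2) with $\kappa=1/3$, and

$$A=\operatorname{diag}(-1,\dots,-1,-2),\qquad m=2n-2,\qquad p=1.$$

The optimal deadline is $T_C^*(x_0)=\ln3$, and it can be met. Every causal controller meeting it has travel at least $2^{n-3}$.

*Proof.* Take $r=n-2$, $\Gamma=\varepsilon=0$ and $\Lambda=\bar s=1$. Then $\xi=s+2$, $T_0=\ln3$ and $R=0$. Use the pairs

$$(0,\ e_*-2e_0),\quad(0,e_1),\ \dots,\ (0,e_r),\quad(1,\ e_0+2^rv).$$

Their vectors form a basis and $B_0$ has rank $r+2$, so (2) holds. Let

$$\pi_\tau(s)=e_*+se_0+2^r(s-\tau)v+\sum_{j=1}^rq_j(\tau)e_j.$$

This is a test function, because it differs from $(e_*-2e_0)+\xi(s)(e_0+2^rv)$ by a vector of $\operatorname{span}(e_1,\dots,e_r)$ independent of $s$. It satisfies $\pi_s(s)=q(s)$. Since $|q_j'|\le2^r$, we also have $\eta_\tau=2^rv-\sum_jq_j'(\tau)e_j\in\mathcal N$.

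Consider the response to $w\equiv1$ of a controller meeting the deadline $\ln3$. By (11), (7) and (4),

$$1=\int_{-1}^1|y|\le\int_{-1}^1y\Delta\le2^{-r}\operatorname{Var}(\Delta).$$

Thus $u_r^+$ or $u_r^-$ has variation at least $2^{r-1}=2^{n-3}$.

It remains to prove that $\ln 3$ is optimal. Repeat the argument with $\bar q$ in place of $q$. By (11) and (6), the response to $w\equiv1$ has $u_0^+=1$ for almost every $s\in[-1,1]$. A controller meeting an earlier deadline could be continued by $\mu$, whose entries are at most $1/3$ in absolute value. This is a contradiction. ∎

For this system $n_A=2$. A controller that knows $w$ in advance therefore needs only two switches per actuator to reach the origin.

### D. Slower controllers

Theorem 1 leaves open whether extra time removes the oscillations. We now choose the drift so that the test functions are exponentially larger before $s=1$ than after it. The extra time then has little effect on (11).

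**Theorem 2.** For every $\alpha\in(0,1)$ there is $\gamma>0$ with the following property. Let $n\ge2$ and $1\le K\le(\gamma n/\ln n)^2$. There are a system (1) satisfying (2), with $A$ diagonal, $\kappa=1/3$, $m\le2n$ and $p=1$, and a state $x_0\ne0$ such that:

1. $T_N^*(x_0)\ge(1-\alpha)\,T_C^*(x_0)$;
2. every causal controller meeting the deadline $KT_C^*(x_0)$ has travel at least $\exp(\gamma n/\sqrt K)$.

*Proof.* Fix an integer $L\ge21$ with $(1+\alpha/2)^L\ge17$. Let $r$ be sufficiently large in terms of $\alpha$ and $L$, and let $d\ge1$ be an integer with $d^2\le2^r$.

Take $\Lambda=4d^2$ and $\bar s=\Lambda-1$. Then $1\le\xi\le2$ on $[-1,\bar s]$, and

$$d^2T_0\le\tfrac12<\ln2=\ln\xi(\bar s).$$

Hence Proposition 4 applies to every controller meeting the deadline $d^2T_C^*(x_0)$.

*Step 1: a concentrated weight.* Define

$$\psi(s)=\mathcal T_d\Big(1+\frac{1-s}{2d^2}\Big),\qquad f=\psi^{Lr},\qquad F=f(-1),\qquad \Gamma=16^{-r}F.$$

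We have $|\psi|\le1$ on $[1,\bar s]$. On $[1,\infty)$, the function $\mathcal T_d'$ is nondecreasing, the function $\mathcal T_d'/\mathcal T_d$ is decreasing, and both equal $d^2$ at $1$. Thus, for $s\le1$,

$$\tfrac12\le-\psi'\le\tfrac12\psi,\qquad 1+\tfrac{1-s}2\le\psi(s)\le e^{(1-s)/2}. \tag{13}$$

In particular $F\ge2^{Lr}$.

For $1\le i\le r$, introduce the shifts

$$\theta_i(s)=s-\frac{i\,\xi(s)}{Lr}.$$

They satisfy $\xi(\theta_i(s))=\rho_i\,\xi(s)$, where $\rho_i=1-i/(\Lambda Lr)$. For $s\in[-1,\bar s]$ we have $s-2/L\le\theta_i(s)\le s$. So (13) gives $|\psi(\theta_i(s))|\le5$ and

$$f(s)\le f(\theta_i(s))\le e^rf(s)\ \text{ on }[-1,1],\qquad |f(\theta_i(s))|\le e^r\ \text{ on }[1,\bar s]. \tag{14}$$

*Step 2: interpolation.* For $\tau\in[-1,1]$, let $P_\tau$ be the polynomial of degree less than $r$ with

$$P_\tau(\zeta_i)=\frac{q_i(\tau)f(\tau)}{f(\theta_i(\tau))},\qquad \zeta_i:=\psi(\theta_i(\tau)),\qquad 1\le i\le r.$$

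By (13) and (14), the prescribed values are bounded by $1$, and their derivatives in $\tau$ are bounded by $2^r+Lr$. The nodes satisfy

$$|\zeta_i-\zeta_k|\ge\frac{|i-k|}{2Lr},\qquad |\partial_\tau\zeta_i|\le\frac52.$$

For $|\zeta|\le5$, each Lagrange factor $(\zeta-\zeta_k)/(\zeta_i-\zeta_k)$ is therefore bounded by $20Lr/|i-k|$. Its derivative in $\tau$ is bounded by $11Lr$ times the same quantity. Furthermore,

$$\sum_{i=1}^r\prod_{k\ne i}\frac{20Lr}{|i-k|}=\frac{(40Lr)^{r-1}}{(r-1)!}\le(110L)^r.$$

For large $r$, it follows that $|P_\tau|$ and $|\partial_\tau P_\tau|$ are bounded on $[-5,5]$ by

$$(110L)^r(2^r+Lr+11Lr^2)\le(330L)^r.$$

Set

$$\phi_\tau=f\cdot(P_\tau\circ\psi),\qquad H_\tau(s)=\sum_{i=1}^r\phi_\tau(\theta_i(s))\,e_i,\qquad M=(900L)^r.$$

Then $H_s(s)=f(s)\sum_{i=1}^rq_i(s)e_i$. By (14),

$$\max\big(\|H_\tau(s)\|_\infty,\ \|\partial_\tau H_\tau(s)\|_\infty\big)\le\begin{cases}Mf(s),&s\in[-1,1],\\ M,&s\in[1,\bar s].\end{cases} \tag{15}$$

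*Step 3: the system and its test functions.* Let $\nu=d(L+1)r$. For each $0\le j<\nu$, include in (9) the four pairs

$$(j,e_*),\qquad(j,e_0),\qquad(j,v),\qquad\Big(j,\ \sum_{i=1}^r\rho_i^je_i\Big).$$

The polynomials $f(s)$, $sf(s)$ and $\phi_\tau(s)$ have degree less than $\nu$. If $\phi_\tau=\sum_j\phi_{\tau,j}\,\xi^j$, then

$$H_\tau=\sum_j\phi_{\tau,j}\,\xi^j\sum_i\rho_i^je_i.$$

Hence

$$\pi_\tau(s)=f(s)\big(e_*+se_0+M(s-\tau)v\big)+H_\tau(s)$$

is a test function. Its coefficients are Lipschitz in $\tau$ and independent of $\varepsilon$. It satisfies $\pi_s(s)=f(s)q(s)$. By (15), $\eta_\tau(s)=Mf(s)v-\partial_\tau H_\tau(s)$ belongs to $\mathcal N$ for $s\in[-1,1]$.

We now estimate $E$. On $[1,\bar s]$, both $\|\pi_1\|_\infty$ and $\|\eta_\tau\|_\infty$ are at most $\Lambda3^rM$. On that interval we also have $|b_*^\top\pi_1|\le\Gamma$ and $b_*^\top\eta_\tau=0$. The $\ell^1$ norms of the other columns of $[B_0\ \ c_0]$ sum to less than $8$. For sufficiently small $\varepsilon>0$, we thus have

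$$E\le\Lambda\Gamma+24\Lambda^23^rM+1.$$

Since $\Lambda\le4\cdot2^r$, and $43200L\le2^{L-1}$ for $L\ge21$,

$$4^rE\le4\cdot8^r\Gamma+400\,(43200L)^r\le404\cdot2^{-r}F. \tag{16}$$

*Step 4: the travel.* For large $r$, some union of consecutive laps starting at $-1$ has length between $1/(Lr)$ and $2/(Lr)$. By (13), $f\ge F/e$ on this union. Hence $\int_{-1}^1f|y|\ge F/(6Lr)$.

Combine (11), (7), (16) and (4). Since $f$ is positive and decreasing on $[-1,1]$ and $|\Delta|\le2$,

$$\frac F{6Lr}-404\cdot2^{-r}F\le\int_{-1}^1fy\Delta\le2^{-r}\operatorname{Var}(f\Delta)\le2^{-r}F\big(\operatorname{Var}(\Delta)+2\big).$$

So $\operatorname{Var}(\Delta)\ge2^r/(6Lr)-406$. For large $r$, the travel is at least $2^{r/2}$.

*Step 5: the nominal time.* Suppose that the nominal system reaches the origin at some $s_1\le1-2\alpha$. Every admissible $(u,w)$ satisfies $e_*^\top(B_0u+c_0w)\le\Gamma+8$, whereas $e_*^\top z\ge\Gamma-8$. Pair $X(s_1)=0$ with the coefficients of the test function $fe_*$. For sufficiently small $\varepsilon$, this gives

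$$(\Gamma-8)\int_{-1}^1f\le(\Gamma+8)\int_{-1}^{s_1}f+1.$$

Thus $\Gamma\int_{s_1}^1f\le33F$, that is, $\int_{s_1}^1f\le33\cdot16^r$. But (13) gives

$$\int_{s_1}^1f\ge\int_{1-2\alpha}^{1-\alpha}f\ge\alpha(1+\alpha/2)^{Lr}\ge\alpha\,17^r,$$

a contradiction for large $r$. By concavity of the logarithm and (10),

$$T_N^*(x_0)\ge\ln\xi(1-2\alpha)\ge(1-\alpha)T_0\ge(1-\alpha)T_C^*(x_0).$$

*Step 6: the dimension.* Given $n$ and $K$, take $d=\lceil\sqrt K\rceil$ and $r=\lfloor n/(4d(L+1))\rfloor$. If $\gamma$ is small enough, then

$$r\ge\frac n{16(L+1)\sqrt K}\ge\frac{\ln n}{16(L+1)\gamma}.$$

Decreasing $\gamma$ further ensures that $r$ is as large as required, that $d^2\le n^2\le2^r$, and that $2^{r/2}\ge\exp(\gamma n/\sqrt K)$.

The construction uses $4\nu\le n$ states. We complete it with pairs $(0,0)$, which affect none of the estimates. The number of controlled actuators is $2r+3+n\le2n$. ∎

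**Remark 1.** At this initial state, the ratio $T_N^*/T_M^*$ studied in [1] is at least $1-\alpha$, so it reports an almost harmless malfunction. Yet every causal controller with travel below $\exp(\gamma n/\sqrt K)$ misses the deadline $KT_N^*(x_0)$. This statement concerns a given $x_0$. We make no claim about the infimum of the ratio over all initial states.

### E. Bounding actuator travel

We now show that the exponent in Theorem 2 has the right order. The next result allows any number of lost actuators.

**Theorem 3.** Assume (2), and suppose that a causal controller meets the deadline $T>0$ from $x_0$. For every $K>1$, some causal controller meets the deadline $KT$ with travel at most $2(J+n+1)$, where

$$J=\left\lceil\frac{5n^3e^{2n/\sqrt{K-1}}}{(1-\kappa)(K-1)}\right\rceil.$$

*Proof.* Feed the measured $w$ to the given controller, and let $u$ be its output. Divide $[0,T)$ into consecutive intervals $I_1,\dots,I_J$ of length $h=T/J$. Apply $\tilde u=0$ on $I_1$. On $I_{j+1}$, apply the mean of $u$ over $I_j$.

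For $\phi\in\mathcal E$, let $\bar\phi_j$ be its mean over $I_j$. For each actuator $i$,

$$\ell_i(\phi):=\int_0^T\phi\,(u_i-\tilde u_i)=\sum_{j=1}^{J-1}\int_{I_j}(\phi-\bar\phi_{j+1})u_i+\int_{I_J}\phi\,u_i.$$

Since $\phi'\in\mathcal E$, the function $\phi$ has at most $n$ intervals of monotonicity. Its variation on $[0,T]$ is therefore at most $2n\max_{[0,T]}|\phi|$. The sum above is bounded by $2h$ times this variation, and the last term by $h\max_{[0,T]}|\phi|$. With Proposition 2, we obtain

$$|\ell_i(\phi)|\le5nh\max_{[0,T]}|\phi|\le(1-\kappa)\int_T^{KT}|\phi|.$$

By the Hahn–Banach theorem, there is $\omega_i:[T,KT]\to[-1,1]$ such that $\ell_i(\phi)=(1-\kappa)\int_T^{KT}\phi\,\omega_i$ for all $\phi\in\mathcal E$. By Proposition 1, we may take $\omega_i$ piecewise constant with at most $n$ switches. Fix one such choice for each functional $\ell_i$. The signal $\omega$ is then known at time $T$.

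Apply $\tilde u=\mu(w)+(1-\kappa)\omega$ on $[T,KT)$, and $\tilde u=\mu(w)$ afterwards. This controller is admissible and causal. Because the entries of $e^{-At}$ belong to $\mathcal E$,

$$e^{-AKT}x(KT)=x_0+\int_0^Te^{-At}(Bu+Cw)\,dt=0,$$

and the state remains at the origin. When $w$ is constant, each command is piecewise constant with at most $J+n+1$ jumps, each of size at most $2$. ∎

For a system and a state $x_0\neq0$, consider the infimum of the travel over causal controllers meeting the deadline $KT_C^*(x_0)$. Let $V(n,K)$ be the supremum of this quantity over all $x_0\ne0$ and all $n$-state systems satisfying (2) with $\kappa=1/3$.

**Corollary 1.** There is an absolute constant $\gamma>0$ such that, for $n\ge2$ and $2\le K\le(\gamma n/\ln n)^2$,

$$e^{\gamma n/\sqrt K}\le V(n,K)\le36\,n^3e^{4n/\sqrt K}.$$

In particular, $\ln V(n,K)=\Theta(n/\sqrt K)$ in this range. The upper bound holds for every $K\ge2$.

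*Proof.* The lower bound is Theorem 2 with $\alpha=1/2$. For the upper bound, apply Theorem 3 with deadline $\frac43T_C^*(x_0)$ and factor $3K/4$. Since $3K/4-1\ge K/4$, we have $J\le15n^3e^{4n/\sqrt K}+1$. Finally, $\ln n\le\gamma n/\sqrt K$ in the stated range. ∎

This answers Problem 2 up to the constant in the exponent. For example, if the travel is limited to $n^a$ for a fixed $a\ge4$, then the worst-case slowdown relative to $T_C^*$ in this class is $\Theta(n^2/\ln^2n)$ as $n\to\infty$.

## V. NUMERICAL RESULTS

For $n=4$, the construction of Theorem 1 gives $A=\operatorname{diag}(-1,-1,-1,-2)$ and

$$B=\frac1{16}\begin{pmatrix}-16&48&-12&20&1&1\\0&0&-4&-4&2&-2\\0&0&0&0&-1&-1\\16&-16&56&40&12&60\end{pmatrix},\quad C=\frac1{32}\begin{pmatrix}-16\\-4\\-1\\84\end{pmatrix},\quad x_0=\frac1{16}\begin{pmatrix}-58\\12\\3\\-514\end{pmatrix}.$$

Table I lists the time-optimal response $\hat u$ to $w\equiv1$, obtained from (8). The commands appear in the order of the columns of $B$.

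**Table I.** Commands when the lost actuator is stuck at $w=1$.

| $e^t$ | $u_0^+$ | $u_0^-$ | $u_1^+$ | $u_1^-$ | $u_2^+$ | $u_2^-$ |
|---|---|---|---|---|---|---|
| $(1,\ 1.5)$ | 1 | 1 | −1/2 | 1 | 0 | 1 |
| $(1.5,\ 2)$ | 1 | 1 | 1/2 | 1 | 1 | 0 |
| $(2,\ 2.5)$ | 1 | 1 | 1 | 1/2 | 1 | 0 |
| $(2.5,\ 3)$ | 1 | 1 | 1 | −1/2 | 0 | 1 |

On all four intervals, the second and third entries of $B\hat u+C$ equal $-3/8$ and $-3/32$. These are the values that the last four actuators would produce at saturation if $w$ jumped to $-1$. The switching thus keeps the system ready for a jump that never occurs.

Each additional state doubles the travel bound. For $n=33$, there are $64$ controlled actuators. Under any time-optimal causal controller, one of them must travel at least $2^{30}>10^9$ within $\ln3\approx1.1$ time units. If the controller knew that $w$ would stay constant, two switches per actuator would suffice.

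## VI. CONCLUSION

The reach times that define quantitative resilience come with few switches when the eigenvalues are real. We showed that causal controllers cannot in general retain this property, even with one lost actuator and a constant-factor allowance on time. For real negative eigenvalues and a fixed actuation margin, an allowance $K$ requires worst-case travel $\exp(\Theta(n/\sqrt K))$ in the range of Corollary 1.

Our examples are badly conditioned and require exact arrival at the origin. It remains to determine the travel needed for well-conditioned systems or for targets with a fixed tolerance. The best constant in the exponent is also open.
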